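# A Short Proof of Truthfulness for the QEDE Crowdsourcing Mechanisms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing requester can judge the accuracy of its data only if the workers state their quality honestly, work when asked to, and submit what they observe. For binary data and binary effort, Gong and Shroff introduced the *quality, effort, and data elicitation (QEDE)* mechanisms. Their main theorem states that truthful behavior is a Nash equilibrium and is individually rational, and its proof optimizes a worker's three decisions one after another. In this paper, we prove the theorem with no lemmas, by completing one square. A nondecreasing assignment is a threshold rule, so an assigned worker receives a quadratic score less a fixed fee, and one inequality covers every joint deviation. We use the same probabilistic assumptions as the original proof: a worker's posterior confidence in its observation equals its correct probability, which is at least one half, and the reference data have their declared accuracy, independently of the truth and of that observation.**

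***Index Terms*—Crowdsourcing, mechanism design, scoring rules.**

## I. Introduction

Data crowdsourcing is used for tasks such as spectrum sensing and image labeling, in which a requester combines noisy answers from many workers. The value of an answer depends on the worker's quality, on whether the worker made effort, and on whether it submitted what it observed. The requester sees none of these, and it has no ground truth to check against.

Gong and Shroff [1] addressed this problem with the QEDE mechanisms, which pay a worker according to its reported quality and its agreement with a reference worker. Their main result [1, Th. 1] is that the mechanisms are truthful in Nash equilibrium (NE) and individually rational (IR). The difficulty is that a worker can combine deviations. For example, it can overstate its quality, skip the work, and then alter its answer. The proof in [1] uses one lemma for each of the three decisions and then chains the lemmas together.

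We show that these successive optimizations are unnecessary. A worker of quality $q$ who reports $s$ and is assigned the task earns in expectation at most a fixed multiple of $2sq-s^2-t^2$, where $t$ is its assignment threshold. This holds whatever it does afterward. The theorem then reduces to $2sq-s^2\le q^2$.

This paper makes two contributions.

1) We give a short, self-contained proof of [1, Th. 1]. It covers every nondecreasing assignment function and every admissible reward scale. Its assumptions on posteriors and on the reference data, (A1) and (A2) below, are those used in the original proof.
2) We clarify two points in the printed statement. The monotonicity condition is displayed in [1] with its direction reversed, and the requirement on the reference data is not repeated in the theorem. We show by examples that the theorem is false with the reversed condition or without that requirement.

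Section II discusses earlier work, and Section III sets out the model. Section IV states the theorem and explains the argument. Section V examines the assumptions, and Section VI concludes. The entire proof of the theorem is in Appendix A.

## II. Related Work

### A. Elicitation of Quality and Effort

The closest work is [1], part of which appeared in [2]. The model, the mechanisms, and the theorem are due to its authors, and we know of no later simplification of their proof. Earlier, Witkowski *et al.* [3] used agreement payments to make workers above a quality threshold participate and make effort, while the others stay out. Braverman and Oshri [4] combined an auction with a scoring rule to hire an expert for costly research. Unlike these works, this paper proposes no new mechanism.

### B. Scoring Rules and Threshold Mechanisms

The ingredients of our proof are known. The quadratic score is due to Brier [5]. Describing a monotone allocation by its threshold is standard in auction theory [6], [7, Ch. 9]. General links between scoring rules, mechanisms, and contracts are developed in [8] and [9]. Bacon *et al.* [10] study an agent who predicts an outcome that its own effort affects. Damani *et al.* [11] add a correctness bonus to the Brier score to elicit an answer together with a confidence, and this is the score that appears in Remark 1. The correction for a noisy reference in the QEDE reward is an instance of the unbiased estimator of Natarajan *et al.* [12], which also underlies surrogate scoring rules [13].

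Our contribution is to recognize this structure in the QEDE reward and to use it to shorten the proof. The proof invokes no result from any of these works.

## III. Quality-Aware Crowdsourcing Framework

### A. Workers With Private Quality

*1) Data and Effort:* The ground truth is a random variable $X\in\{0,1\}$. Worker $i$ has a private quality $q_i\in[\underline q,\bar q]$ and chooses a hidden effort $e_i\in\{0,1\}$. Its observation $D_i\in\{0,1\}$ is correct with probability

$$p_i=q_ie_i+\hat q(1-e_i),\tag{1}$$

where $\hat q<\underline q\le\bar q\le1$.

*2) Assignment and Payoff:* Each worker first reports a quality $q_i'\in[\underline q,\bar q]$. The requester then announces the assignments $e_i'(\boldsymbol q')\in\{0,1\}$. Worker $i$ chooses $e_i$, observes $D_i=d_i$, and submits $d_i'\in\{0,1\}$. Its reward $r_i$ also depends on the data $d_j'$ of a reference worker $j\ne i$, who may be selected according to $\boldsymbol q'$. Its payoff is $r_i-ce_i$, where $c\ge0$ is the known cost of effort. As in [1], expected payoffs are conditioned on $D_i=d_i$.

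*3) Probabilistic Assumptions:* We state explicitly the two properties on which the calculation in [1, App. A] rests.

- **(A1)** $\Pr(X=d_i\mid D_i=d_i)=p_i$, and $\hat q\ge1/2$.
- **(A2)** Whenever worker $i$ is assigned the task, the reference data $d_j'$ equal $X$ with probability $q_j'$, conditionally on $X$ and $D_i$.

For instance, suppose that the workers' errors are independent of each other and of $X$. Then the equality in (A1) holds if $X$ is uniform. Property (A2) holds if the reference worker is truthful and is itself assigned the task, which is the arrangement described in [1, Sec. VI].

### B. Mechanism Design Objective

The *truthful strategy* of worker $i$ is $q_i'=q_i$, $e_i=e_i'(\boldsymbol q')$, and $d_i'=d_i$.

*Definition 1:* A mechanism is *truthful in NE* if, when all other workers are truthful, no choice of $(q_i',e_i,d_i')$ gives any worker $i$ a higher expected payoff than the truthful strategy.

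*Definition 2:* A mechanism is *IR* if the truthful strategy gives each worker $i$ a nonnegative expected payoff for all reports $\boldsymbol q_{-i}'$ of the others.

## IV. Truthfulness of the QEDE Mechanisms

Fix a worker $i$ and the reports $\boldsymbol q'_{-i}$. We abbreviate

$$q=q_i,\qquad s=q_i',\qquad e=e_i,\qquad a(x)=e_i'(x,\boldsymbol q_{-i}').$$

*Definition 3 ([1, Def. 3]):* In a *QEDE mechanism*, for every $i$ and $\boldsymbol q'_{-i}$, the function $a:[\underline q,\bar q]\to\{0,1\}$ is nondecreasing, and the reward is

$$r_i=ks\,a(s)S+c\,a(s)+\int_{\underline q}^{s}kx\,a(x)\,dx-ks\,a(s)\big[\hat q+(s-\hat q)a(s)\big].\tag{2}$$

Here the agreement score $S$ is

$$S=\frac{\mathbf 1_{d_j'=d_i'}+q_j'-1}{2q_j'-1},\tag{3}$$

and the constant $k$ satisfies

$$k\ge\frac{c}{\underline q(\underline q-\hat q)}.\tag{4}$$

Since $a$ is binary and nondecreasing, it has a *threshold* $t\in[\underline q,\bar q]$ such that $a(x)=0$ for $x<t$ and $a(x)=1$ for $x>t$. Either value of $a(t)$ is allowed. Constant assignments are covered by taking $t$ at an endpoint.

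*Theorem 1 (Gong and Shroff [1]):* Under (A1) and (A2), the QEDE mechanisms are truthful in NE and IR. More precisely, for every worker $i$, all reports $\boldsymbol q'_{-i}$, and every observation $d_i$, the truthful strategy has expected payoff

$$U^*=\frac k2\max\{0,\;q^2-t^2\},\tag{5}$$

and no strategy has a higher one.

*Remark 1:* The idea of the proof is to evaluate the integral in (2) at the outset. An unassigned worker is then paid nothing, and an assigned worker is paid

$$c+\frac k2(2sS-s^2)-\frac k2t^2.$$

These terms are a refund of the cost, a quadratic score, and an entry fee. The score $S$ has the same mean as $Y=\mathbf 1_{d_i'=X}$, and $2sY-s^2=Y-(s-Y)^2$. So the middle term rewards a correct answer and penalizes a poor forecast of its correctness. By (4), shirking loses at least as much score as it saves in cost. The task is therefore worth $kq^2/2$ to the worker, which covers the fee when $q\ge t$.

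*Remark 2:* Our proof shares two elementary facts with [1]: the unbiasedness of $S$, and the consequence $c\le ks(q-\hat q)$ of (4). It never determines the best data or the best effort after a false quality report. This removes the three nested optimizations, their intermediate payoff functions, and the argument that combines them. The longest step in [1] is a pair of integral estimates, one for overreporting and one for underreporting. Both are replaced by $(s-q)^2\ge0$. The square also shows that a report $s$ that wins the task forfeits at least $k(s-q)^2/2$ relative to truthful behavior.

## V. Discussions on Reference Data and Monotonicity

The other workers affect the proof only through $t$ and (A2). Hence it also gives the dominant-strategy result of [1, Sec. VI].

*Corollary 1:* Assume (A1). Suppose that the requester has data $d_0$ that equal $X$ with known probability $q_0>1/2$, conditionally on $X$ and the workers' observations. If $(d_0,q_0)$ replaces $(d_j',q_j')$ in (3), then the truthful strategy is dominant and the mechanism is IR.

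Indeed, (A2) then holds whatever the other workers do, so Theorem 1 applies to all of their strategies.

We next compare Theorem 1 with its printed form. The display [1, eq. (8)] makes $a$ nonincreasing. We treat this as a misprint, because the explanation after it, the proof of [1, Prop. 2], and the optimal assignments in [1] all have $a$ nondecreasing. Also, (A2) is used in the proof of [1, Th. 1] but does not appear in its statement. Neither point can be avoided.

*Proposition 1:* Even when (A1) and (4) hold,

1) truthfulness in NE can fail if $a$ is nonincreasing, although (A2) holds;
2) truthfulness in NE can fail if the reference worker is unassigned, so that (A2) is violated;
3) IR can fail if the reference worker overstates its quality, so that (A2) is violated.

Thus, both here and in [1], the quantifier over $\boldsymbol q'_{-i}$ in Definition 2 has to be read subject to (A2).

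## VI. Conclusion and Future Work

We have shown that a QEDE mechanism offers each worker a quadratic score in return for a threshold fee. Under the assumptions of the original proof, truthfulness and IR follow together by completing a square. The argument needs the cost $c$ to be known, because the reward refunds it exactly. A natural next question is whether this viewpoint helps when costs are private, a problem raised in [1].

## Appendix

### A. Proof of Theorem 1

Fix any choice $(s,e,d_i')$ and any observation $d_i$, and let $U$ be the expected payoff.

If $a(s)=0$, then $a$ vanishes on $[\underline q,s]$. Hence $r_i=0$ and $U=-ce\le0$.

If $a(s)=1$, then the integral in (2) is $k(s^2-t^2)/2$ and the last term is $-ks^2$. Let $p=\Pr(X=d_i'\mid D_i=d_i)$. By (A2), the reference data agree with $d_i'$ with probability $q_j'p+(1-q_j')(1-p)$, so $S$ has mean $p$. Therefore

$$U=ksp+c(1-e)-\frac k2(s^2+t^2).\tag{6}$$

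By (A1), $p$ is $p_i$ or $1-p_i$, and $p_i\ge1/2$. Thus $p\le p_i=q-(1-e)(q-\hat q)$. Since $s,q\ge\underline q$, condition (4) gives $c\le ks(q-\hat q)$. Substituting these two bounds into (6) cancels the effort:

$$U\le ksq-\frac k2(s^2+t^2)=\frac k2\big[q^2-t^2-(s-q)^2\big].\tag{7}$$

In both cases, $U\le U^*$.

The truthful strategy attains this bound for every $d_i$. If $a(q)=0$, then $q\le t$ and $e=0$, so $U=0=U^*$. If $a(q)=1$, then $q\ge t$, $e=1$, and $p=s=q$, so (6) gives $U=k(q^2-t^2)/2=U^*$. Hence the truthful strategy is optimal, and its expected payoff $U^*$ is nonnegative. ∎

### B. Proof of Proposition 1

Let $X$ be uniform, and let the errors be independent of each other and of $X$. Take $\hat q=0.5$, $[\underline q,\bar q]=[0.6,0.9]$, $c=0.06$, and $k=1$. Then (A1) and (4) hold.

1) Assign worker $i$ exactly when $s\le0.7$, and let the other workers be truthful and always assigned. Let $q=0.9$. The truthful strategy earns $\int_{0.6}^{0.7}x\,dx=0.065$. Reporting $0.7$, making effort, and submitting the true data earns $0.065+0.7(0.9-0.7)=0.205$.

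2) Always assign worker $i$, and never assign its truthful reference worker $j$. Then $d_j'$ is a fair coin independent of $(X,D_i)$, so $S$ has mean $1/2$ whatever worker $i$ does. Worker $i$ gains $c$ by making no effort.

3) Always assign both workers, so that $t=0.6$. Let $q_i=q_j=0.6$, and let worker $i$ be truthful. Let worker $j$ make effort and submit its true data, but report $q_j'=0.9$. The two answers agree with probability $0.6^2+0.4^2=0.52$, so $S$ has mean $(0.52-0.1)/0.8=0.525$. By (2), the expected payoff of worker $i$ is $0.6(0.525-0.6)=-0.045$. ∎

## References

[1] X. Gong and N. B. Shroff, "Truthful data quality elicitation for quality-aware data crowdsourcing," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, 2020, doi: 10.1109/TCNS.2019.2905090.

[2] X. Gong and N. Shroff, "Incentivizing truthful data quality for quality-aware mobile data crowdsourcing," in *Proc. ACM Int. Symp. Mobile Ad Hoc Netw. Comput.*, 2018.

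[3] J. Witkowski, Y. Bachrach, P. Key, and D. C. Parkes, "Dwelling on the negative: Incentivizing effort in peer prediction," in *Proc. AAAI Conf. Human Comput. Crowdsourcing*, 2013.

[4] M. Braverman and G. Oshri, "Contracting experts with unknown cost structures," arXiv:1404.7239, 2014.

[5] G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Rev.*, vol. 78, no. 1, pp. 1–3, 1950.

[6] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, pp. 58–73, 1981.

[7] N. Nisan, T. Roughgarden, E. Tardos, and V. V. Vazirani, Eds., *Algorithmic Game Theory*. New York, NY, USA: Cambridge Univ. Press, 2007.

[8] R. M. Frongillo and I. A. Kash, "General truthfulness characterizations via convex analysis," arXiv:1211.3043, 2012.

[9] M. Papireddygari and B. Waggoner, "Contracts with information acquisition, via scoring rules," arXiv:2204.01773, 2022.

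[10] D. F. Bacon *et al.*, "Predicting your own effort," in *Proc. Int. Conf. Auton. Agents Multiagent Syst.*, 2012.

[11] M. Damani *et al.*, "Beyond binary rewards: Training LMs to reason about their uncertainty," arXiv:2507.16806, 2025.

[12] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *Proc. Adv. Neural Inf. Process. Syst.*, 2013.

[13] Y. Liu, J. Wang, and Y. Chen, "Surrogate scoring rules," in *Proc. ACM Conf. Econ. Comput.*, 2020, arXiv:1802.09158.
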